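# The Size of Disjunctive General Solutions of a Mixed Integer Linear Programme over a Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection expresses the optimal solution of a Mixed Integer Linear Programme over a simplicial Cone (MILPC), as a function of its coefficients, by a finite disjunction over correction terms. We find the exact worst-case exponent of the smallest such disjunction, for every fixed number of integer and continuous variables. The coefficients may first be processed by any fixed finite formula using arithmetic, rounding, gcds, Bézout multipliers and sign tests. The corrections enter through linear operations and rounding, and range over a union of boxes with a corner at the origin.

For a pure integer programme in $p$ variables the exponent, in terms of the determinant, is $1-1/p$. With $p\ge2$ integer variables and at least one continuous variable it is $\max\{1,\,2-1/\lfloor p/2\rfloor-1/\lceil p/2\rceil\}$, in terms of the largest of the determinant and the maximal minors of the continuous columns. The lower bounds use no complexity assumption. In the pure case the same exponent holds for formulae describing only the objective value, provided that the right-hand sides and the objective bound also enter through linear operations and rounding.

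## 1 Introduction

If we keep only the constraints which define an optimal vertex of a linear programme, and then impose integrality, we obtain Gomory's group problem [6], or its mixed version. Williams [13] seeks the solution of this problem as a function of *all* its coefficients. His formula is built from determinants, gcds and Bézout multipliers, together with a finite disjunction over 'correction terms'. In the pure case the stated ranges of the corrections multiply to the determinant. For a fixed number of variables, the disjunction is the only part of the formula which grows with the data. We determine how small it can be made.

Such disjunctions also arise in the elimination methods of Cooper [3] and of Williams and Hooker [14], and as the bounded quantifiers of Lasaruk and Sturm [9]. These methods give upper bounds. When the coefficients are polynomials in a single parameter, Mansutti and Starchak [12] remove the bounded quantifiers altogether.

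For several parameters, Bogart et al. [1] give an obstruction to quantifier elimination which assumes $P\ne NP$ and uses alternating quantifiers. That approach cannot apply here, since our problem is polynomially solvable in fixed dimension (Lenstra [10]). Mansour et al. [11] and van den Dries and Moschovakis [4] prove unconditional lower bounds for computing gcds by arithmetic and rounding. Here gcds are given free. We know of no earlier lower bound of polynomial order on the disjunction which remains.

We consider the model

$$\mathbf{M1}:\quad \text{Minimise } cx\quad\text{subject to}\quad Ax\ge b,\qquad x\in\mathbb Z^p\times\mathbb R^q .$$

The numbers $p\ge1$ and $q\ge0$ are fixed. The data are integer, $A$ is square and non-singular, and $cA^{-1}>0$. Put $\Delta=|\det A|$. Let $D$ be the largest of $\Delta$ and the absolute $q\times q$ minors of the continuous columns. Thus $D=\Delta$ when $q=0$.

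A **closed formula** is a finite tree of operations on integer inputs. Each node either branches on the sign of a stored integer or stores a new one. The new integer may be a constant, a sum, a difference, a product, $\lfloor f/g\rfloor$ with $g\ne0$, $\gcd(f,g)$, or a multiplier in $\lambda f+\mu g=\gcd(f,g)$. For definiteness we take $\lambda\ge0$ least, unless $g=0$, when $\lambda=\operatorname{sign}f$ and $\mu=0$. In fixed dimension, determinants and Hermite Normal Forms, with their transformation matrices, are given by closed formulae.

At a leaf of the tree, a **term** in the corrections $u=(u_1,\dots,u_k)\in\mathbb Z_{\ge0}^k$ is an expression built from $1$ and the $u_i$ by addition, rounding down, and multiplication by quotients of stored integers. Roundings may be nested.

A **general solution** consists of a closed formula in $(A,b,c)$ and, at each leaf, a finite list of vectors $X(u)$ of terms, such that for every instance some $X(u)$ is optimal. We then call $u$ *successful*. For any range $I$ containing a successful $u$, M1 becomes

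$$\mathbf{M2}:\quad \text{Minimise } cX(u)\quad\text{over the listed } X \text{ and the } u\in I\text{ with }X(u)\text{ feasible}.$$

The formula of [13] has this shape. Its congruences only discard candidates, so we need not record them. Finitely many case distinctions on $u$ only lengthen the list.

Define

$$\operatorname{wt}(u)=\prod_i(1+u_i).$$

If $I$ is a union of boxes with a corner at the origin, then $|I|\ge\operatorname{wt}(u)$ for every $u\in I$. Conversely, at most $R(1+\log R)^{k-1}$ vectors have weight at most $R$. So the size of the disjunction is governed by the least weight of a successful $u$. Theorems 1 and 6 show that the best possible exponent of $D$ is

$$e(p,q)=\begin{cases}1-1/p & \text{if } q=0 \text{ or } p=1,\\[1mm] \max\left\{1,\ 2-\dfrac1{\lfloor p/2\rfloor}-\dfrac1{\lceil p/2\rceil}\right\}&\text{if } q\ge1 \text{ and } p\ge2.\end{cases}$$

We begin with the construction. In the pure case it is a direct use of Gomory's irreducibility argument [6].

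**Theorem 1** *There is a general solution in which every instance has a successful $u$ with $\operatorname{wt}(u)\le2^pD^{e(p,q)}$. The vector $b$ enters it only through linear operations and rounding.*

**Proof.** The optimal set is non-empty and compact. Choose the optimum whose surplus vector $s=Ax-b$ is lexicographically least. Then

$$\text{no non-zero } v\in A(\mathbb Z^p\times\mathbb R^q)\text{ has }|v_i|\le s_i\text{ for all }i. \tag{1}$$

Otherwise $s+v$ and $s-v$ would both be optimal, and one would be lexicographically smaller.

By (1) the tight rows have rank $q$ on the continuous columns. Choose $q$ of them with minor $M\ne0$, taking $M=1$ if $q=0$. Use them as equations to eliminate the continuous variables. Number the other rows so that $s_1\le\dots\le s_p$.

These surpluses lie in a translate of a lattice $L\subset\mathbb Q^p$ of determinant $\Delta/|M|$. A unimodular change of variables gives $s=Bx'-b'$, where $B$ is lower triangular with diagonal entries $\gamma_i>0$. Put $u_i=\lfloor s_i/\gamma_i\rfloor$. Then

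$$x_i'=u_i-\Big\lfloor\Big(\sum_{j<i}B_{ij}x'_j-b'_i\Big)\Big/\gamma_i\Big\rfloor .$$

Hence $x$ is a vector of terms. We list these vectors for all choices of the $q$ rows and all orders of the others. It remains to bound the weight.

Let $L_0$ consist of the vectors of $A\mathbb Z^{p+q}$ which vanish in the chosen rows. It has index at most $\Delta$ in $\mathbb Z^p$, and hence index at most $|M|$ in $L$. The diagonal entries of its triangular basis are positive integers $k_i\gamma_i$, where the $k_i$ are positive integers with product at most $|M|$. It follows that

$$1/D\le\prod_{i\in J}\gamma_i\le D\quad\text{for every set }J,\qquad\qquad \prod_i(1+\lfloor s_i\rfloor)\le\Delta. \tag{2}$$

The last inequality holds because, by (1), the integer points of the box $[0,s]$ are distinct modulo $L_0$. Also $u_p=0$, by (1) applied to the last column of $B$. This settles $p=1$.

If $q=0$, then $\operatorname{wt}(u)\le\prod_{i<p}(1+s_i)\le\Delta^{1-1/p}$, because $s_p$ is the largest surplus.

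Now let $q\ge1$ and $J=\{i:s_i\ge\gamma_i\}$. We may suppose that $J$ has a least element $j$. Put $J'=\{j,\dots,p\}\setminus J$, which contains $p$, and $R=\prod_Js_i/\gamma_i$. Then $\operatorname{wt}(u)\le2^pR$. Minkowski's theorem for the lattice spanned by columns $j,\dots,p$, together with (1), gives $\prod_{i\ge j}s_i\le\prod_{i\ge j}\gamma_i$. So (2) yields

$$R\le D\prod_Js_i\qquad\text{and}\qquad R\le\prod_{J'}\gamma_i/s_i\le D\Big/\prod_{J'}s_i .$$

If $s_p\le1$ or $s_j\ge1$, then $R\le D$. Otherwise suppose that, among $s_j,\dots,s_p$, there are $p_1$ numbers below $1$, with product $1/P_1$, and $p_2$ others, with product $P_2\le D$. Put $P=\min(P_1,P_2)$, so that $1\le P\le D$. Since $j\in J$ and $p\in J'$, the two bounds give

$$R\le DP\,s_j/s_p\le DP^{\,1-1/p_1-1/p_2}\le D^{e(p,q)}.\qquad\blacksquare$$

For the lower bound we let the instance move along a polynomial curve of large degree. Running the Euclidean algorithm on such curves is familiar from Chen, Li and Sam [2]. We shall also vary the curve, and exploit the fact that the values of a closed formula depend on the instance and not on the curve chosen through it.

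Fix $d\ge1$ and finitely many parameters

$$\xi_j(t)=\sum_{i=0}^d\alpha_{ji}t^i,$$

where the $\alpha_{ji}$ are indeterminates. For $\nu=(j,i)$ with $0\le i<d$, put

$$E_\nu=\partial/\partial\alpha_{j,i+1},\qquad F_\nu=\partial/\partial\alpha_{ji},\qquad \delta_\nu=E_\nu-tF_\nu .$$

A **tower** is a field $K=\mathbb Q(\alpha,\theta_1,\dots,\theta_l)$, with extensions of the derivations $E_\nu,F_\nu$ which send each $\theta_i$ into $\mathbb Q(\alpha,\theta_1,\dots,\theta_{i-1})$. The $\theta_i$ need not be algebraically independent. Let $C\subset K$ be the subfield killed by all the $E_\nu$ and $F_\nu$. These derivations extend to $K(t)$ with $t$ constant.

An element or vector is *invariant* if every $\delta_\nu$ kills it. For example, $t$ and the $\xi_j$ are invariant. A subspace of $K(t)^r$ is *stable* if every $\delta_\nu$ preserves it. Degrees are taken in $t$, with $\deg0=-\infty$, and the degree of a vector is the largest degree of an entry. Note that

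$$\deg\delta_\nu f\le\deg f+1\qquad(f\in K(t)). \tag{3}$$

The next proof uses the classical leading coefficient technique of differential algebra (see Kaplansky [8]).

**Theorem 2** *Let $K$ be a tower. Then the $\alpha_{ji}$ are algebraically independent over $C$. Suppose that $0\ne v\in K[t]^r$ satisfies $\delta_\nu v=\lambda_\nu v$, with $\lambda_\nu\in K[t]$, for all $\nu$. Then:*

*(i) some multiple of $v$ by a non-zero element of $K$ is invariant;*

*(ii) there is a non-zero $v^0\in C[t,\xi]^r$ such that $\deg(\ell v^0)\le\deg(\ell v)$ for every row $\ell$ over $\mathbb Q[t,t^{-1},\xi]$.*

**Proof.** A relation of least degree among the $\alpha_{ji}$ over $C$ could be differentiated to give a smaller one. So there is none.

Suppose that $\theta=\theta_i$ is algebraic over $L=C(\alpha,\theta_1,\dots,\theta_{i-1})$, with minimal equation $\theta^k+a\theta^{k-1}+\dots=0$. Applying one of the derivations $E_\nu,F_\nu$, say $E$, gives an equation of lower degree. Its coefficient $kE\theta+Ea$ must vanish. Hence $\theta+a/k\in C$ and $\theta\in L$. Thus $K$ is obtained from $C(\alpha)$ by transcendental steps only, and we use induction on their number.

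Let $K=L(\theta)$ be the last step. Scale $v$ by an element of $K$ so that its coefficients lie in $L[\theta]$ and have no common factor. This preserves the hypothesis, with new $\lambda_\nu$, and all degrees. Gauss's lemma gives $\lambda_\nu\in L[\theta,t]$. Since $\delta_\nu$ does not raise the degree in $\theta$, in fact $\lambda_\nu\in L[t]$.

The leading coefficient $v'$ of $v$ with respect to $\theta$ therefore satisfies $\delta_\nu v'=\lambda_\nu v'$. Also $\deg(\ell v')\le\deg(\ell v)$. A scalar which makes $v'$ invariant does the same for $v$. So both assertions follow from those for $v'$.

Finally let $K=C(\alpha)$. Scaling in the same way puts $v$ and the $\lambda_\nu$ over $C[\alpha,t]$. Here $\delta_\nu$ lowers the total degree in $\alpha$, so $\lambda_\nu=0$. Use $t$, the $\xi_j$ and the $\alpha_{ji}$ with $i\ge1$ as coordinates. The $\delta_\nu$ then span the partial derivatives in these $\alpha_{ji}$. Hence $v\in C[t,\xi]^r$. $\blacksquare$

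The hypothesis on $v$ holds whenever $v$ has coprime entries and spans a stable line. Also, by the independence of the leading coefficients $\alpha_{jd}$,

$$\deg f\ge d\times(\text{total degree of }f\text{ in }\xi)\qquad(0\ne f\in C[t,\xi]). \tag{4}$$

We now relate towers to actual integer instances.

**Theorem 3** *For every closed formula in the $\xi_j$, and every $d$, there exist:*

- *an irreducible affine variety $Y$ over $\mathbb Q$ whose function field is a tower $K$;*
- *a leaf, and an invariant polynomial $f\in\mathbb Q[Y][t]$ for each integer stored on the way to it;*
- *a Zariski dense set $\Sigma\subset Y(\mathbb Q)$ on which all the $\alpha_{jd}$ are positive.*

*For each $y\in\Sigma$ there are infinitely many positive integers $\tau$ such that $\xi(y,\tau)$ is integer and the formula, on this input, reaches that leaf and stores the values $f(y,\tau)$.*

**Proof.** We walk down the tree. At each node we have a variety $Y$ whose coordinate ring is preserved by the $E_\nu,F_\nu$, an open set $U\subset Y(\mathbb R)$, and a finite list of invariant polynomials. The list contains the $\xi_j$, the stored values and some auxiliary polynomials.

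Call $(y,\tau)$ *integral* if $y\in U$ is rational, $\tau\in\mathbb Z$, and all the listed polynomials take integer values there. Then $(y,\tau')$ is integral for all $\tau'$ in an arithmetic progression through $\tau$. We maintain three conditions.

(A) The points $y$ belonging to integral pairs are Zariski dense in $Y$.

(B) For each $y$, at all integral pairs with $\tau$ sufficiently large, the formula reaches the current node with the listed values.

(C) For each $y\in Y(\mathbb Q)$, $\tau\in\mathbb Z$ and $\nu$, the trajectory of the vector field $E_\nu-\tau F_\nu$ from $y$ is given by rational functions of time, with coefficients in $\mathbb Q$.

Initially $Y$ is the affine space of the $\alpha_{ji}$, the set $U$ is given by $\alpha_{jd}>0$, and the trajectories are lines. We may always invert a non-zero function on $Y$.

Constants, sums, differences and products are simply added to the list. To test the sign of $f\ne0$, restrict $U$ to one sign of its leading coefficient. At least one choice preserves (A).

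*Adding coordinates.* The other operations use the following construction. We add new coordinates $\theta$, restricted to a real open set, with prescribed derivatives in $\mathbb Q[Y]$. We also add new invariant polynomials. Suppose that (C) holds on the enlarged space and that every integral pair lifts to one there. Let $\mathfrak a$ be the ideal of the points $(y,\theta)$ belonging to integral pairs.

Along a trajectory of $E_\nu-\tau F_\nu$, invariant polynomials have constant values at $t=\tau$. So an integral pair remains integral at all small rational times. For $g\in\mathfrak a$ this gives $E_\nu g-\tau F_\nu g=0$ at the starting point. Using two values of $\tau$, we see that $E_\nu$ and $F_\nu$ preserve $\mathfrak a$.

They also preserve each minimal prime $\mathfrak p$ of $\mathfrak a$. Indeed, for $g\in\mathfrak p$, choose $g'\notin\mathfrak p$ with $gg'\in\mathfrak a$ and differentiate the product. We replace $Y$ by an irreducible component of the zero set of $\mathfrak a$ which dominates $Y$. It satisfies (A), its function field is a tower, and trajectories starting in it stay in it.

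*Rounding $f/g$.* Invert the leading coefficient of $g$ and let $Q$ be the polynomial part of $f/g$. The polynomial $\delta_\nu Q=-\delta_\nu(f/g-Q)$ has degree at most $0$, by (3). Add a coordinate $\theta\in(-1,1)$ with

$$E_\nu\theta=-\delta_\nu Q,\qquad F_\nu\theta=0,$$

and list the invariant polynomial $Q+\theta$. Every integral pair lifts. Condition (C) holds because $\theta+Q(y,\tau)$ is constant on trajectories. For large $\tau$ the required integer is $Q+\theta$ or $Q+\theta-1$, and sign tests decide which.

*The gcd of $f$ and $g$.* We may suppose that both are non-zero. By Theorem 2(i) there is an invariant coprime pair $(f_1,g_1)$ in $K[t]$ proportional to $(f,g)$. Choose polynomials with $\varphi f_1+\chi g_1=1$ and $\deg\varphi<\deg g_1$. Differentiating and using (3) gives

$$\delta_\nu(\varphi,\chi)=\mu_\nu(g_1,-f_1),\qquad\mu_\nu\in K.$$

Shrink $Y$ so that all these coefficients are regular. Add a coordinate $\lambda\ne0$ with zero derivatives, and a coordinate $\theta$ with $E_\nu\theta=-\mu_\nu$ and $F_\nu\theta=0$. List the four invariant polynomials

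$$\lambda f_1,\qquad\lambda g_1,\qquad\lambda^{-1}(\varphi+\theta g_1),\qquad\lambda^{-1}(\chi-\theta f_1).$$

Every integral pair lifts: choose $\lambda$ to make the first two values coprime integers, and then $\theta$ to make the last two integer. On a trajectory, $(g_1,-f_1)$ is a constant non-zero vector and $(\varphi,\chi)$ is a rational function of time. So $\mu_\nu$ has a rational primitive, which gives (C).

At integral pairs the last two values are, up to sign, Bézout multipliers for $f,g$. Sign tests and rounding give the gcd and the normalised multipliers.

On reaching a leaf we take $\Sigma$ to be the set in (A). $\blacksquare$

From now on $y$ lies in $\Sigma$ and $\tau$ tends to infinity through the values supplied by Theorem 3. We freely discard the $y$ in a proper closed subset of $Y$. Constants in $O(\cdot)$ may depend on $y$, but not on $\tau$.

We need four facts about polynomial lattices. Let $S$ be a matrix over $K(t)$ with $r$ columns and rank $r$. Put $N(w)=\deg Sw$.

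**(a)** $K[t]^r$ has a *reduced basis* $w_1,\dots,w_r$. This means that the columns $t^{-N(w_j)}Sw_j$ have linearly independent values at $t=\infty$, or equivalently that

$$N\Big(\sum f_jw_j\Big)=\max_j\big(\deg f_j+N(w_j)\big).$$

This is the standard column reduction of a polynomial matrix, after clearing denominators (see Forney [5]).

**(b)** For a subspace $V$, take a basis of $V\cap K[t]^r$ and multiply it by $S$. The *height* $h(V)$ is the largest degree of a maximal minor, with $h(0)=0$. It is at most the sum of $N$ over any basis of $V$ consisting of polynomial vectors.

Suppose that $V'\subset V$ has codimension one, and that $w$ completes a basis of $V'\cap K[t]^r$ to one of $V\cap K[t]^r$. The *length* of this step is

$$h(V)-h(V')=\min_{w'\in V'}N(w+w').$$

To see the equality, triangularise over the valuation ring $\{f:\deg f\le0\}$. Consequently, a linear map which preserves polynomial vectors and does not increase $N$ sends each step either to a trivial step or to one of no greater length.

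**(c)** Let $W_k$ be spanned by the $w_j$ with $N(w_j)\le k$. It contains every polynomial vector with $N\le k$. If $S$ is invariant, (3) gives $N(\delta_\nu w)\le N(w)+1$. So $W_k$ is stable whenever $W_k=W_{k+1}$, and this happens for one of any $r+1$ consecutive values of $k$. This is the idea of the Grauert–Mülich theorem [7].

**(d)** Write an integer vector $w$ in the basis $w_j(y,\tau)$. Its coordinates have a common denominator depending only on $y$, because the inverse basis matrix is polynomial. If $S(y,\tau)w=O(1)$, the independence in (a) shows that coordinate $j$ is $O(\tau^{-N(w_j)})$. For large $\tau$ it therefore vanishes when $N(w_j)>0$.

The next theorem turns a short disjunction into a chain of stable subspaces. Let $X$ be a vector of $p$ terms at the leaf of Theorem 3. Round each entry down, which does not change integer values. Let $r-1$ be the total number of corrections and roundings which then occur.

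**Theorem 4** *Let $G$ be an invariant non-singular $p\times p$ matrix. Let $\kappa_i\ge0$ be integers with sum $\kappa$. Suppose that, for a Zariski dense set of $y$, there are infinitely many $\tau$ with a vector $u$ such that $u_i\le\tau^{\kappa_i}$ and $x=X(u)$ satisfies $Gx=O(1)$.*

*Then there are stable subspaces $0=V_0\subset V_1\subset\dots\subset V_l=V$ of $K(t)^p$, with $\dim V_i=i$, whose heights with respect to $G$ satisfy*

$$h(V)\le r^2,\qquad T:=\sum_i\max\{0,\,h(V_i)-h(V_{i-1})\}\le\kappa+r^2 .$$

*A coordinate projection which is non-zero on all these $x$ is non-zero on $V$.*

**Proof.** Form $w\in\mathbb Z^r$ from $1$, the corrections, and the rounded quantities in order of evaluation. Then $x=\pi w$ for a coordinate projection $\pi$.

Take one row of $S$ for each coordinate of $w$. For the first it is that coordinate. For $u_i$ it is $t^{-\kappa_i}u_i$. For a rounded quantity it is the difference between that coordinate and the linear form being rounded. These rows are triangular. Append the rows of $G\pi$. Then $S$ is invariant and $Sw=O(1)$.

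By (c), some $W=W_k$ with $0\le k\le r$ is stable. Put $V=\pi W$. By (b), both $h(W)$ and $h(V)$ are at most $r^2$. By (d), $w$ lies in the specialisation of $W$ for large $\tau$. This proves the last assertion.

Intersect $W$ with the subspaces on which the first $i$ coordinates vanish, for $i=r,r-1,\dots,0$. Omitting repetitions, we get a complete chain of stable subspaces. At each step a new coordinate of the completing vector is a non-zero polynomial. The triangular rows show that the length is at least $-\kappa_i$ if that coordinate is $u_i$, and at least $0$ otherwise.

The lengths add up to $h(W)$, so the positive ones add up to at most $\kappa+r^2$. Apply $\pi$ to the chain and use (b). $\blacksquare$

We apply this to three families of instances, each with $p\ge2$ integer variables. The variable $x_0$ is continuous, and the objective is always the sum of the left-hand sides. All the letters appearing as coefficients are independent parameters $\xi_j$. We take $d$ divisible by $p$, and associate matrices $H$ and $G$ with each family.

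$$\mathbf{M3}:\quad x_1\ge1,\qquad x_2,\dots,x_{p-1}\ge0,\qquad a_1x_1+\dots+a_px_p\ge0,$$

$$Hx=\Big(x_1,\dots,x_{p-1},\sum a_ix_i\Big),\qquad G=t^{-d/p}H.$$

$$\mathbf{M4}\ (p=2):\quad mx_0-x_1\ge0,\qquad x_0\ge1,\qquad gx_0+g'x_1+ax_2\ge0,$$

$$Hx=\big(x_1,\ (g+mg')x_1+max_2\big),\qquad G=t^{-d}H.$$

$$\mathbf{M5}:\quad mx_0-2x_1\ge1,\qquad x_0\ge0,\qquad g_ix_0+x_i\ge0\quad(2\le i\le p),$$

$$Hx=(x_1,\ g_2x_1+mx_2,\ \dots,\ g_px_1+mx_p),\qquad G=t^{-d+d/p}H.$$

The values of $\Delta$ are $a_p$, $a$ and $2$ respectively. In every case $D$ has order $\tau^d$. Write $\hat x=(x_1,\dots,x_p)$ in M3 and M4, and $\hat x=(2x_1+1,x_2,\dots,x_p)$ in M5.

We also use the direct sum of M3, with $p_1$ integer variables, and M5, with $p_2$. It has one continuous variable, and $D$ again has order $\tau^d$. The Plücker vector of a subspace of $K(t)^{p_1}\oplus K(t)^{p_2}$ splits into components of *type* $(i,j)$, formed by the minors using $i$ coordinates of the first block and $j$ of the second. Put

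$$\mu_1(0)=0,\quad\mu_1(i)=d(1-i/p_1)\ \ (i\ge1),\qquad\mu_2(j)=dj/p_2\ \ (j<p_2),\quad\mu_2(p_2)=0 .$$

**Theorem 5** *(i) In each of the three families, a reduced basis for $G$ has $N(w_j)=0$ for all $j$. For large $\tau$, every optimal solution has $\hat x\ne0$ and $G\hat x=O(1)$.*

*(ii) In M4, every stable line has height at least $d$.*

*(iii) In the direct sum, a stable subspace with a non-zero component of type $(i,j)$ has height at least $\mu_1(i)+\mu_2(j)$. The cases $j=0$ and $i=0$ apply also to M3 and M5 alone.*

**Proof.** (i) The numbers $N(w_j)$ add up to $\deg\det G=0$. So it suffices to exclude a non-zero polynomial $x$ with $\deg Gx<0$. Its coefficients would solve a homogeneous linear system, which would then have a non-zero solution at every specialisation of the $\alpha_{ji}$. Comparing coefficients of $t$ shows that there is no such solution for the following choices:

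- M3: $a_i=t^{id/p}$.
- M4: $m=a=t^d$, $g=0$, $g'=1$.
- M5: $m=t^d$, $g_i=t^{(i-1)d/p}$.

Specialise the basis at $y$ and clear denominators. This gives $p$ independent vectors of size $O(1)$ in $G\mathbb Z^p$. Hence every class of $\mathbb Z^p$ modulo $2$ contains a vector $x$ for which all entries of $Gx$ lie between any prescribed constant and $O(1)$. This proves the assertion for M3.

In M4 and M5, let $\rho$ be the surplus in the first constraint and $v$ the vector of the other left-hand sides. Then, respectively,

$$H\hat x=mv-\rho(1,g),\qquad H\hat x=mv-\rho(1,g_2,\dots,g_p).$$

Taking $\rho=0$, we obtain feasible solutions of total surplus $O(1)$ in M4 and $O(\tau^{-d/p})$ in M5. Every optimum obeys the same bounds, so the identities give $G\hat x=O(1)$. In M5, $\hat x_1$ is odd. In M4, $\hat x=0$ would force $\rho\ge m$.

(ii) By Theorem 2(ii) and (4), it suffices to show that $Hx$ has total degree at least $2$ in $\xi$ whenever $0\ne x\in C[t,\xi]^2$. Suppose that both entries have total degree at most $1$. Setting $a=0$ shows that both then vanish, so $Hx=a(c_1,c_2)$ with $c_i\in C[t]$. Setting $m=0$ gives $c_2=gc_1$. Hence $c_1=c_2=0$, a contradiction.

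(iii) The primitive Plücker vector spans a stable line. Each of its non-zero components therefore satisfies the hypothesis of Theorem 2. By that theorem and (4), it suffices to prove that

$$\zeta=\Big(\textstyle\bigwedge^iH_1\otimes\bigwedge^jH_2\Big)\omega$$

has total degree at least $\min(i,1)+\min(j,p_2-1)$ in $\xi$, for every non-zero $\omega$ over $C[t,\xi]$. Here $H_1,H_2$ are the matrices of the two blocks. The powers of $t$ in $G$ then subtract $di/p_1+dj(1-1/p_2)$, leaving the stated bound.

Suppose that $i\ge1$. The row $(a_1,\dots,a_{p_1-1},-1)$ annihilates $H_1$ modulo $a_{p_1}$. So its contraction with $\zeta$ is divisible by $a_{p_1}$. If $\zeta$ were free of the parameters $a$, its contraction with every coordinate row of the first block would vanish, giving $\zeta=0$. Thus some monomial of positive degree in $a$ has a non-zero coefficient $\zeta'$ in $\zeta$. If $i=0$, let $\zeta'$ be any non-zero coefficient.

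Since $H_2$ is free of $a$, the vector $\zeta'$ is the image of a polynomial vector under $1\otimes\bigwedge^jH_2$. The columns of $H_2$ are $\mathbf g=(1,g_2,\dots,g_{p_2})$ and $m$ times the last $p_2-1$ unit vectors. For $j\ge1$ it follows that $\zeta'=m^{j-1}\eta$, where $\eta$ is polynomial and $m$ divides $\mathbf g\wedge\eta$.

If $\eta$ were free of $m$ and the $g_i$, its exterior product with every unit vector of the second block would vanish. For $j<p_2$ this is impossible. So $\zeta'$ has total degree at least $\min(j,p_2-1)$. $\blacksquare$

We can now prove that the exponent in Theorem 1 is exact.

**Theorem 6** *Fix $p\ge1$, $q\ge0$, any general solution of M1, and $\varepsilon>0$. There are instances, with $D$ arbitrarily large, in which every successful $u$ satisfies*

$$\operatorname{wt}(u)>D^{\,e(p,q)-\varepsilon}.$$

**Proof.** The case $p=1$ is trivial. Otherwise use M3 if $q=0$, and M4 if $q\ge1$ and $p\le3$. If $q\ge1$ and $p\ge4$, use the direct sum with $p_1=\lfloor p/2\rfloor$ and $p_2=\lceil p/2\rceil$. Give any further variable its own constraint $x_i\ge0$ and cost $1$. This does not change $D$.

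Write $e=e(p,q)$, and suppose that every instance with large $D$ has a successful $u$ of weight at most $D^{e-\varepsilon}$. Let $r$ bound the number in Theorem 4 for the term vectors $\hat x$ at all leaves. It does not depend on $d$. Take $d$ large and divisible by $p!$, and apply Theorem 3.

For each $(y,\tau)$, let $\kappa_i$ be the least integer with $1+u_i\le\tau^{\kappa_i}$. For large $\tau$,

$$\kappa\le d(e-\varepsilon)+r. \tag{5}$$

There are finitely many choices of the term vector and the $\kappa_i$. Since $Y$ is irreducible, one choice occurs for a Zariski dense set of $y$, each with infinitely many $\tau$. Theorems 4 and 5(i) now give a chain $V_i$. We show that

$$T\ge de. \tag{6}$$

Together with (5) and Theorem 4, this gives $d\varepsilon\le r+r^2$, which is false for large $d$.

For M3 and M4 we have $V\ne0$, and $T\ge h(V_1)\ge de$ by Theorem 5.

In the direct sum, write $Z_1,Z_2$ for the two coordinate subspaces and $\pi_1,\pi_2$ for the projections. Both projections of $V$ are non-zero. We may assume that $r^2<d/p$. Then Theorem 5(iii) allows only types $(i,j)$ with $i\in\{0,p_1\}$ and $j\in\{0,p_2\}$ to occur in $V$.

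By basis exchange, the values of $i$ which occur are consecutive. As $p_1\ge2$, there is only one. The single type is then $(\dim\pi_1V,\dim\pi_2V)$. Hence $V=Z_1\oplus Z_2$.

Now $de=\mu_1(1)+\mu_2(p_2-1)$, and there are three cases.

*Case 1: $V_{p_2}=Z_2$.* The first $p_2-1$ steps contribute at least $\mu_2(p_2-1)$ to $T$. By (b), step $p_2+1$ has length at least $h(\pi_1V_{p_2+1})\ge\mu_1(1)$.

*Case 2: $V_{p_2}$ is the graph of a non-zero map from $Z_2$ to $Z_1$.* It has a non-zero component of type $(1,p_2-1)$. So $T\ge h(V_{p_2})\ge de$.

*Case 3: $V_{p_2}\cap Z_1\ne0$.* Let $k\le p_2$ be least with $V_k\cap Z_1\ne0$. This intersection is a stable line, so (b) gives

$$h(V_k)\ge\mu_1(1)+h(\pi_2V_k).$$

Choose $k'\ge k$ with $\dim\pi_2V_{k'}=p_2-1$. Applying (b) to the steps between $k$ and $k'$ gives

$$T\ge h(V_k)+h(\pi_2V_{k'})-h(\pi_2V_k)\ge\mu_1(1)+\mu_2(p_2-1).$$

This proves (6). $\blacksquare$

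Note that the minors of the continuous columns cannot be omitted from $D$. For M5 alone the same argument forces $V=K(t)^p$ and $T\ge h(V_{p-1})\ge d(1-1/p)$. So, with two integer variables and one continuous variable, the disjunction is already unbounded on cones of determinant $2$.

Theorem 6 concerns formulae which exhibit an optimal solution. One might hope to do better by describing only the objective value. For $q=0$, define a **projection formula** to be a closed formula in $(A,c)$ with, at each leaf, a Boolean combination $\Phi(b,z,u)$ of inequalities between terms in $b,z,u$. Congruences can be expressed in this way by rounding. For all integer $b,z$ we require

$$\exists x\in\mathbb Z^p\ (Ax\ge b,\ cx\le z)\iff\exists u\in\mathbb Z_{\ge0}^k\ \Phi(b,z,u).$$

Bounds on $u$ given by terms may be included in $\Phi$. Theorem 1 supplies a projection formula for which weights at most $\Delta^{1-1/p}$ suffice.

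**Theorem 7** *Fix $p\ge2$, any projection formula, and $\varepsilon>0$. There are feasible systems $Ax\ge b$, $cx\le z$, with $\Delta$ arbitrarily large, for which every $u$ satisfying $\Phi$ has $\operatorname{wt}(u)>\Delta^{1-1/p-\varepsilon}$.*

**Proof.** Suppose not. Take $A=H$ and $c$ from M3, and apply Theorem 3 with $d$ a large multiple of $p$. Put $\sigma=d/p-1$, $b=\beta\mathbf e_p$ and $z=\beta+\tau^\sigma$, where $\mathbf e_p$ is the last unit vector. Then $\beta$ is feasible exactly when some integer $s\ge0$ satisfies

$$\textstyle\sum s_i\le\tau^\sigma,\qquad s\equiv-\beta\mathbf e_p\pmod{H\mathbb Z^p}.$$

By Theorem 5(i), (a) and (d), non-zero vectors of $H\mathbb Z^p$ have size at least a constant times $\tau^{d/p}$. So different $s$ give different $\beta$, and the number of feasible $\beta\in[0,a_p)$ has order $\tau^{d-p}$.

For each of these choose $u$ of small weight, and form $w=(1,\beta,u,\text{rounded quantities})\in\mathbb Z^r$. The formula $\Phi$, the definitions of the roundings and $u\ge0$ together form a finite union of systems $R_iw\ge0$. After clearing denominators, their coefficients are invariant polynomials with integer values.

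Define $\kappa_i$ as before. Let $\rho_i\ge0$ be the least integer with $R_iw<\tau^{\rho_i}$. All these exponents are bounded for fixed $d$. As in Theorem 6, we may assume that one system and one choice of exponents serve a fixed positive proportion of the $\beta$, and that (5) holds.

Let $S$ consist of the triangular rows of Theorem 4, with the row $t^{-d}\beta$ for the new coordinate, and the rows $t^{-\rho_i}R_i$. Our vectors satisfy $Sw=O(1)$. Adding an integer vector $w'$ with $\|Sw'\|_\infty\le1/\tau$ preserves the first coordinate and all the inequalities. It therefore gives another feasible $\beta$.

By (c), choose a stable $W=W_k$ with $-r-3\le k\le-3$ and $W_k=W_{k+1}$. The first coordinate vanishes on $W$.

*Recovering the surplus.* By Theorem 5(i), each class of $K[t]^p$ modulo $HK[t]^p$ has a unique representative of degree at most $\sigma$. For each reduced basis vector $w_j$ of $W$, let $\psi(w_j)$ be this representative of $-\beta(w_j)\mathbf e_p$. Extend $\psi$ linearly to $W$.

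Choose a positive integer $n_y$ which clears the denominators in these vectors and congruences at $y$. For large $\tau$ we may add $\lambda n_yw_j$ to one of our vectors $w$, for every integer $0\le\lambda\le\tau^{-N(w_j)-2}$. Consecutive surplus vectors differ by $n_y\psi(w_j)$ modulo $H\mathbb Z^p$. Both quantities are $O(\tau^\sigma)$, so they are equal. All the surpluses lie in $[0,\tau^\sigma]^p$, whence $\deg\psi(w_j)\le N(w_j)+\sigma+2$. By (a),

$$\deg\psi(v)\le N(v)+\sigma+2\qquad(v\in W). \tag{7}$$

The vectors $\psi(\delta_\nu w_j)$ and $\delta_\nu\psi(w_j)$ are congruent and have degree at most $\sigma$. So they are equal, and $\psi$ commutes with the $\delta_\nu$.

*Counting.* Filter $W$ by coordinates as in Theorem 4. Let $W^\circ$ be the largest member of the chain on which both $\beta$ and $\psi$ vanish. By (d), our vectors $w$ lie in $O(\tau^{r(r+1)})$ cosets of the specialisation of $W$.

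Give $W/W^\circ$ the function $N$ obtained by minimising over cosets. Its lattice is generated by vectors with $N<0$. Its reduced basis therefore has negative values of $N$, and by (b) these add up to $h(W)-h(W^\circ)$. Applying (d) to this quotient, each coset of $W$ accounts for $O(\tau^{h(W^\circ)-h(W)})$ values of $\beta$. Hence

$$h(W)-h(W^\circ)\le-d+c_0,\qquad c_0=p+r(r+1). \tag{8}$$

In particular $W^\circ\ne W$. Let $v$ be a completing vector for the next step of the chain, and let $\lambda$ now denote the length of that step. By (7), $\deg\psi(v)\le\lambda+\sigma+2$.

Suppose that $\beta(v)\ne0$. Then this is the last step, so $\lambda\le-d+c_0$. For large $d$ the polynomial vector $\psi(v)$ has negative degree, and vanishes. Then $a_p$ divides $\beta(v)$, and the row $t^{-d}\beta$ gives $\lambda\ge0$. This is a contradiction.

So $\beta(v)=0$, and $H^{-1}\psi(v)$ is a non-zero polynomial vector spanning a stable line. Theorem 5(iii) gives $\deg\psi(v)\ge d$. The later steps have total length at least $-\kappa-d$, so (8) gives $\lambda\le\kappa+c_0$. Therefore

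$$d\le\kappa+c_0+d/p+1,$$

which contradicts (5) for large $d$. $\blacksquare$

## 2 A Numerical Example

We apply Theorem 1 to the example of [13]:

$$\begin{aligned}\text{Minimise}\quad -x_1+x_2+x_3&\\ 8x_1-12x_2-2x_3&\ge3\\ 4x_1-x_2-2x_3&\ge2\\ -12x_1+4x_2+6x_3&\ge13 .\end{aligned}$$

All the variables are integer and $\Delta=8$. Take the rows in the order $2,3,1$ and substitute

$$x_1=8x_1'+6x_2'+x_3',\qquad x_2=3x_1'+2x_2',\qquad x_3=14x_1'+11x_2'+2x_3' .$$

The objective becomes $9x_1'+7x_2'+x_3'$, and the constraints become

$$x_1'\ge2,\qquad2x_2'\ge13,\qquad2x_2'+4x_3'\ge3.$$

The candidates for this order are

$$x_1'=2+u_1,\qquad x_2'=7+u_2,\qquad x_3'=\lceil(3-2x_2')/4\rceil,\qquad(1+u_1)(1+u_2)\le8^{2/3}=4.$$

The other five orders give similar lists. The optimum occurs in this list at $u=0$, where $x=(56,20,101)$ and the objective value is $65$.

## 3 A Geometrical Interpretation

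The surplus vectors form a translate of a lattice. Theorem 1 cuts it into layers, and each correction counts layers from a face of the cone. A height measures, as a power of $\tau$, the volume of a cell of a sublattice. A length measures the spacing between layers.

In M3 the lattice is evenly spaced, at scale $\Delta^{1/p}$, so the optimum lies within about that distance of the apex. However, on the instances of Theorem 3, every lattice direction which a closed formula can name has points at least a constant times $\Delta$ apart. The lattice lines in such a direction are therefore crowded together. When the spacing has order $\Delta$, about $\Delta^{1-1/p}$ of them pass that close to the apex. Theorem 4 shows that no arrangement of linear corrections and roundings avoids this cost.

A continuous variable introduces denominators, which crowd the layers in a second, independent way. The two costs multiply. This is why, from five integer variables onwards, a single continuous variable forces a disjunction larger than $D$ itself.

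The bounds concern formulae of fixed length. They do not apply to lattice reduction, whose number of steps grows with the data, or to searches which prune the range as they proceed. We have not determined whether the same exponents hold when corrections may be multiplied together or used as divisors.
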